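# Multi-device, Multi-tenant Model Selection within a Factor 1+ε of the Bayes Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

An AutoML provider with $M$ devices and $N$ users must keep deciding whom to serve and which model to train. Yu et al. (2018) scored these decisions by the users' regret integrated over time, and bounded this regret for a greedy expected-improvement rule. We ask how close an efficient scheduler can come to the *best possible* one. Suppose that users are independent and that each has at most $K$ candidate models, correlated in any way. For fixed $K$ and $\varepsilon$, we give a polynomial-time scheduler whose expected regret is at most $1+\varepsilon$ times that of the optimal fully adaptive scheduler. The guarantee holds for every $N$, $M$ and horizon. Running times may differ arbitrarily between models and need only be known up to a fixed factor. In the same setting the greedy rule can lose a factor $\Omega(N)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such scheme exists if users may share models, if users may be dependent, or if $K$ is unbounded.

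## 1 Introduction

A service that selects models for many customers has fewer devices than useful experiments. Each training run may improve one customer's model, changes what is believed about that customer's other models, and makes everybody else wait.

Yu et al. (2018) formalized this problem. Their algorithm gives each free device to the model with the largest expected improvement per unit time (**EIrate**), and they bound its regret in terms of the prior covariance. That bound does not compare the algorithm with other schedulers, so the provider's original question remains:

*What is the best way to allocate the devices, and can it be computed?*

We answer it, to any desired accuracy, when users are independent and each has a short list of correlated models. In the real-data experiments of Yu et al., for example, each user has eight models. Our result is an efficient polynomial-time approximation scheme for the Bayes-optimal regret. To our knowledge, no approximation scheme was known even for one device and two models per user.

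There are three obstacles.

- The optimal regret can be tiny compared with the total reward, so approximating the reward is not enough.
- The optimal scheduler interleaves users on asynchronous devices, and its experiment for one user may depend on the results of all the others.
- A law of large numbers is not enough either. One surprising result can make a single user as important as the rest together.

We first reduce multiplicative accuracy to additive accuracy within a time window. With many devices, a linear program then suffices. With few devices, we show that any population of users can simulate, and be simulated by, a population of bounded size.

## 2 Related Work

**AutoML and expected improvement.** Multi-tenant model selection was introduced by Li et al. (2018) and extended to several devices by Yu et al. (2018). EIrate is due to Snoek et al. (2012). Astudillo et al. (2021) showed that it has an unbounded approximation ratio for one user with a budget.

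**Bandit superprocesses.** A user is an arm with internal choices, known as a superprocess. The index theorem extends to superprocesses only under additional conditions (Whittle, 1980). Linear relaxations give constant-factor approximations of the finite-horizon *reward* (Guha and Munagala, 2013; Ma, 2018). Our many-device case uses such a relaxation.

**Approximation schemes for adaptive problems.** Bhalgat et al. (2011), Li and Yuan (2013) and Fu et al. (2018) give schemes for sequential problems in which each item is used once. We borrow their ideas of rounded signatures, Poisson approximation and rescaling of rare large values. Here users are revisited, and many runs are in progress at once.

**Scheduling.** With one deterministic model per user, our problem is weighted completion time on identical machines, for which Skutella and Woeginger (2000) gave a scheme. For random processing times, see Möhring et al. (1999), and the schemes for Bernoulli jobs of Antoniadis et al. (2025) and Hwang (2026). Those problems involve no choice of experiments. Restarting at randomly shifted geometric times follows Sitters (2014).

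## 3 Mathematical Problem Statement

### 3.1 Users, models and devices

There are $N$ users and $M$ identical devices. User $i$ has a candidate set $\mathcal L_i$. Running model $x$ occupies one device for time $c(x)$, without interruption, and then reveals its performance $z(x)$. Each model is run at most once. The vector $\omega_i=(z(x),c(x))_{x\in\mathcal L_i}$ has a known prior.

A *scheduler* may use everything observed so far, including the fact that a run has not yet ended. It may randomize, leave devices idle, and give several devices to one user.

**Assumption 1.** There are positive integers $K$ and $\kappa$ such that:

- the sets $\mathcal L_i$ are disjoint and have size at most $K$;
- the vectors $\omega_1,\dots,\omega_N$ are independent;
- each model has a known $\bar c(x)>0$ with $\bar c(x)/\kappa\le c(x)\le\bar c(x)$.

Known running times correspond to $\kappa=1$. Within a user, performances and running times may be dependent in any way.

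Unless stated otherwise, each prior is given as a finite table of rational numbers. We write $n$ for the input length and count a uniform random draw as one computational step.

### 3.2 Regret

Every user starts with a default model of performance $0$. For $S\subseteq\mathcal L_i$, let
$$r_i(S)=\max_{x\in\mathcal L_i}z(x)^+-\max_{x\in S}z(x)^+,$$
where an empty maximum is $0$. If $\mathcal L(t)$ is the set of models finished by time $t$, the regret of Yu et al. is
$$\mathbf{Regret}_T=\sum_{i=1}^N\int_0^T r_i(\mathcal L(t)\cap\mathcal L_i)\,dt .$$
For a scheduler $\pi$, put $\rho^\pi(t)=\mathbb E\sum_i r_i(\mathcal L(t)\cap\mathcal L_i)$. Its initial value $\rho(0)$ does not depend on $\pi$. Let $\mathbf{OPT}_T$ be the infimum of the expected regret over all schedulers.

**Remark 1.** The approximation scheme uses only that $r_i(S)$ is a function of $S$ and $\omega_i$ that is nonincreasing in $S$ and vanishes at $\mathcal L_i$. We allow all such functions. This class is closed under conditioning on finished runs. It also lets one "user" stand for a team of customers who share $K$ models.

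## 4 Algorithm

### 4.1 Scheduling one window

The subroutine $\mathrm{Window}(L,w,\delta)$ approximately minimizes $\int_0^L w(t/L)\rho^\pi(t)\,dt$. Call a user's posterior expected regret its *mass*.

With many devices, the subroutine finds one plan per user by linear programming. It executes the plans independently after short random delays (Section B).

With few devices, it separates *heavy* users, who hold a noticeable share of the mass, from *light* users, and rounds all states to boundedly many types. It solves a bounded population with the same types exactly. It then plays that solution in simulation, supplying the random outcomes from batches of real runs (Section C).

### 4.2 Joining the windows

Let $c_{\min}=\min_x\bar c(x)/\kappa$, and set
$$\Lambda=2(\kappa+2),\qquad J=\lceil4\Lambda/\varepsilon\rceil,\qquad \delta=\frac{2^{-J}}{1+\Lambda},\qquad w_0=\frac{1+\Lambda\mathbf 1_{[1/2,1]}}{1+\Lambda}.$$

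> **Algorithm 1** (finite horizon $T$)
>
> 1. Draw $U$ uniformly from $\{0,\dots,J-1\}$. For $k\ge0$ put $t_k=2^{(k-1)J-U}\min(T,c_{\min})$.
> 2. For $k=1,2,\dots$, while $t_k<T$: execute $\mathrm{Window}(t_k,w_0,\delta)$ on the current posterior, and wait for its runs to end.
> 3. Execute $\mathrm{Window}(T,1,\delta)$ on the current posterior.

For $T=\infty$, use the horizon $T'=(4/\varepsilon)\sum_x\bar c(x)$. After the first $T'$ time units of Step 3, run all remaining models without idling.

## 5 Main Result

### 5.1 Additive accuracy in one window

**Theorem 1.** *Let Assumption 1 hold, let $1/\delta$ be a positive integer, and let $w\in\{1,w_0\}$. There is a scheduler $\mathrm{Window}(L,w,\delta)$ whose runs end by time $(1+\kappa)L$ and whose curve $\rho$ satisfies, for every scheduler $\pi$,*
$$\int_0^L w(t/L)\rho(t)\,dt\le\int_0^L w(t/L)\rho^\pi(t)\,dt+\delta L\rho(0).$$
*Its computation takes time $f_0(K,\kappa,\delta)\,n^{O(1)}$ for a computable $f_0$.*

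### 5.2 Main Theorem

**Theorem 2.** *Under Assumption 1, for all $N$, $M$, $T\in(0,\infty]$ and $\varepsilon\in(0,1]$, Algorithm 1 satisfies*
$$\mathbb E\,\mathbf{Regret}_T\le(1+\varepsilon)\,\mathbf{OPT}_T .$$
*Its total computation takes time $f(K,\kappa,\varepsilon)\,n^{O(1)}$ for a computable $f$.*

All proofs are in the Supplemental Materials. Three consequences and limits deserve mention.

- **(no asymptotic regime)** There is no additive error. Users may differ arbitrarily in importance and running time, and the regret may be dominated by rare events.
- **(optimal speedup)** The guarantee holds for each $M$. The scheduler therefore obtains, up to a factor $1+\varepsilon$, whatever speedup the instance permits.
- **(cost of accuracy)** The exponent of $n$ is absolute, but our $f$ is a tower of exponentials. The theorem determines what is approximable. It is not a practical implementation.

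Gaussian priors reduce to finite ones.

**Corollary 3.** *Let Assumption 1 hold with known running times. Suppose each user's performances are Gaussian, with means in $[0,1]$ and covariance eigenvalues in $[\lambda,1]$. For fixed $K$ and $\varepsilon$, expected regret at most $(1+\varepsilon)\mathbf{OPT}_T$ is achievable in time polynomial in $n$, $1/\lambda$ and $\max_xc(x)/c_{\min}$.*

## 6 Lower Bounds

The greedy rule has no comparable guarantee.

**Proposition 4.** *For every $N\ge3$ there is an instance with independent Gaussian users, $K=2$, $M=1$ and known running times on which EIrate has expected regret at least $\frac{N+1}{6}\mathbf{OPT}_\infty$.*

None of the restrictions on users in Assumption 1 can simply be dropped.

**Proposition 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The following hold even with known running times and $T=\infty$.*

1. *The function $f$ cannot be polynomial in $1/\varepsilon$, even for $K=1$.*
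2. *If users may share models, there is no polynomial-time approximation scheme, even for $K=2$.*
3. *If $K$ is unbounded, no constant ratio below $4$ is achievable in polynomial time, even for one user.*
4. *If users may be dependent, no constant ratio below $2$ is achievable in polynomial time, even for $K=1$.*

## 7 Conclusion

For independent users with boundedly many models, the provider's optimal regret can be approached to any fixed relative accuracy in polynomial time, on any number of devices. We leave open whether the dependence on $K$ and $\varepsilon$ can be made moderate, and what the best ratio is when models are shared.

# Supplemental Materials

Section A derives Theorem 2 from Theorem 1. Sections B and C prove Theorem 1. Sections D and E prove the remaining statements.

## A Proof of Theorem 2

Let $T$ be finite. Fix a competitor $\pi$ and the offset $U$. Call the $k$-th execution of Window *phase $k$*, and let $\rho_k$ be the expected total mass at its start. No run is pending then. The likelihood of the history factors over users, so the posterior satisfies Assumption 1.

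One scheduler available in phase $k$ replays $\pi$ from the beginning. When $\pi$ asks for a model that was already run, the replay idles a device for the recorded time and reports the recorded result. Averaged over histories, its curve is at most $\min(\rho_k,\rho^\pi(t))$.

Consider a phase of Step 2. Let $\rho$ be its averaged curve, with time measured from its start, and let $X_k$ be its expected regret. The phase lasts at most $(1+\kappa)t_k$ and $\rho$ is nonincreasing, so
$$X_k+2t_k\rho_{k+1}\le\int_0^{t_k}\rho+(\kappa+2)t_k\rho(t_k)\le\int_0^{t_k}\rho+\Lambda\int_{t_k/2}^{t_k}\rho .$$
Apply Theorem 1 against the replay and average over histories. Since $\delta(1+\Lambda)t_k=t_{k-1}$,
$$X_k+2t_k\rho_{k+1}\le2t_{k-1}\rho_k+\int_{t_{k-1}}^{t_k}\rho^\pi+\Lambda\int_{t_k/2}^{t_k}\rho^\pi .$$
For the last phase, let $X_k$ count only its first $T$ time units. As $T\le t_k$, the same comparison gives $X_k\le2t_{k-1}\rho_k+\int_{t_{k-1}}^T\rho^\pi$. Summing,
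$$\sum_kX_k\le2t_0\rho(0)+\int_{t_0}^T\rho^\pi+\Lambda\sum_{k\ge1:\,t_k<T}\int_{t_k/2}^{t_k}\rho^\pi .$$

We have $\rho^\pi=\rho(0)$ before time $c_{\min}$, and $t_0\le(\varepsilon/4)\min(T,c_{\min})$. Hence the first two terms total at most $(1+\varepsilon/4)\int_0^T\rho^\pi$. The intervals $(t_k/2,t_k)$ are disjoint over all pairs $(k,U)$, so the last term has mean at most $(\Lambda/J)\int_0^T\rho^\pi$. This proves the theorem with factor $1+\varepsilon/2$.

For $T=\infty$, finishing the remaining models takes time at most $\varepsilon T'/4$. By monotonicity it costs at most $\varepsilon/4$ times the last $X_k$, and $(1+\varepsilon/2)(1+\varepsilon/4)\le1+\varepsilon$.

The number of phases is polynomial in $n$. ∎

## B Proof of Theorem 1: Many Devices

**Conventions for Sections B and C.** Put $\gamma=\delta/8$. The case $\rho(0)=0$ is trivial, so rescale to $L=1$ and $\rho(0)=1$. Let $\phi(t)=\int_{\min(t,1)}^1w$, which is nonincreasing, 1-Lipschitz and at most $1$. Define the *reward* $G=\sum_iG_i$ by
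$$G_i=\int_0^1w(t)\big[r_i(\varnothing)-r_i(\mathcal L(t)\cap\mathcal L_i)\big]dt .$$
Equivalently, each drop of $r_i$ is multiplied by $\phi$ of its time. We must maximize $\mathbb EG$ to within $8\gamma$.

Delaying each result by at most $u$ costs at most $u$ in expected reward. Indeed, by monotonicity the worst case is that all results are delayed by exactly $u$.

No scheduler needs to start a run after time $1$, or to run a model with $\bar c(x)>\kappa$, since such runs cannot end by time $1$. We omit them from every scheduler. All runs then end by time $1+\kappa$.

In this section assume $M\ge K^2/\gamma^3$.

**The linear program.** Let $\eta=\gamma^2/(K+1)$. A *plan* for a user starts that user's models at multiples of $\eta$ in $[0,1]$. It uses only that user's observations and private randomness, and it has unlimited devices.

Choose one plan per user to maximize the total expected reward, subject to the following constraints. For every multiple $u$ of $\eta$ in $[0,2]$,
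$$\mathbb E\big[\text{total device time used in }[u-\gamma,u+\eta]\big]\le(1+\gamma)\gamma M. \tag{1}$$
A plan is a policy on a decision tree with at most $(1/\eta+2)^{K+1}$ nodes per row of the user's table. The objective and (1) are linear in the probabilities of node–action pairs. So this is a linear program of the permitted size.

**Its value.** Given $\pi$, each user simulates $\pi$ privately, sampling all other users from their priors. If $\pi$ starts the user's $j$-th run at time $s$, the plan starts it at $\eta\lceil s/\eta\rceil+(j-1)\eta$.

This is implementable. The earlier runs are delayed by at most $(j-1)\eta$, so at time $u$ the user can simulate $\pi$ up to time $u-(j-1)\eta$.

All delays are at most $K\eta\le\gamma$. The left side of (1) is therefore at most $M(\gamma+\eta+K\eta)=(1+\gamma)\gamma M$. The value of the program is at least the reward of $\pi$ minus $\gamma$.

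**Rounding.** Independently admit each user with probability $1-3\gamma$, and delay its plan by a uniform time in $[0,\gamma]$. If a user ever finds no free device, it starts nothing further.

Count the runs that would be in progress at a fixed time $t\le2$ if nobody were blocked. This count is a sum of independent variables in $[0,K]$. By (1), its mean is at most $(1-3\gamma)(1+\gamma)M\le(1-2\gamma)M$, so its variance is at most $KM$.

Condition on all of one user's data and randomness. This user can be blocked only if, at one of its at most $K$ start times, the others' count exceeds $M-K\ge(1-\gamma)M$. By Chebyshev's inequality, this has probability at most $K^2/(\gamma^2M)\le\gamma$.

The grid, the random delay, admission and blocking together cost at most $\gamma+\gamma+3\gamma+\gamma\le\delta$. ∎

## C Proof of Theorem 1: Few Devices

Now let $M<K^2/\gamma^3$, and put
$$D=1/\gamma,\qquad R=\kappa/\gamma,\qquad H=2\kappa^2K^2/\gamma^4 .$$
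The proof has three steps:

- Lemma 6 passes to a game with light and heavy users.
- Section C.3 builds a population of bounded size with the same types.
- Lemma 7 transfers strategies between the two populations.

### C.1 Two simplifications

**Bounded regrets.** Let $v_i=\max(1,r_i(\varnothing)/D)$ and $Z=\prod_i\mathbb Ev_i\le e^\gamma$. Reweight prior $i$ by $v_i/\mathbb Ev_i$, and replace $r_i$ by $r_i/v_i$. Observations are unchanged.

The expected reward of any scheduler becomes
$$Z^{-1}\sum_i\mathbb E\Big[G_i\prod_{j\ne i}v_j\Big].$$
Since $0\le G_i\le r_i(\varnothing)$ and users are independent, this lies between $\mathbb EG/Z$ and $(\mathbb EG+Z-1)/Z$. It is therefore within $\gamma$ of $\mathbb EG$. At a total cost of $2\gamma$, we may assume
$$r_i(\varnothing)\le D,\qquad\rho(0)\le1,\qquad\text{and hence}\qquad\mathbb E\Big(\sum_ir_i(\varnothing)\Big)^2\le1+D. \tag{2}$$

**Stages.** Divide a run of $x$ into at most $R$ *stages* of length $\bar c(x)/R\le\gamma c(x)$. A *staged* scheduler learns the result, and releases the device, only at the end of the stage in which the run ends.

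Any scheduler becomes staged when its clock is slowed by the factor $1+\gamma$, because each result and device is then available in time. This costs at most $\gamma$.

A user's *state* $s$ is the record of its revealed outcomes. Its mass $m(s)$ is the conditional expectation of $r_i$ at the set of models revealed as finished. A *move* reveals a stage or a whole run. If it leads to the random state $s'$, its *gain* is $m(s)-\mathbb Em(s')\ge0$.

Users evolve as independent controlled Markov chains, and their masses are supermartingales. The expected reward equals the expected sum of gains, each multiplied by $\phi$ of its time. The gains from a user after any stopping time have conditional expectation at most its current mass.

### C.2 Populations

Fix $0<\beta<\alpha\le1$. A *population* is a finite set of independent controlled Markov chains, called users, with three kinds of states.

- A **dead** state allows no action.
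- A **light** state has a mass $m\in(0,\beta]$, a level in $\{0,\dots,K\}$, and a set of allowed models, empty at level $0$. A *light run* of an allowed model has gain at most $m$ and occupies a device for a random duration at most $Hm$. It leads to a dead state, a heavy state, or a light state one level lower. The expected new light mass is at most $m$. The probability of becoming heavy, called *promotion*, is at most $m/\alpha$.
- A **heavy** user stays heavy. Each of its unfinished models has a stage length at most $1$ and a gain at most $D$. There are two *heavy commands*. *Start* takes a free device and begins a stage. Once the stage is over, *collect* earns the gain and moves to a random next state. If the model is now finished, the device is released; otherwise its next stage begins. A user admits at most $KR$ collections.

All gains are multiplied by $\phi$ of the time at which they are earned.

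A *relaxed* strategy sees the outcome and earns the gain of a light run at its start. A *patient* strategy does so at its end, and leaves that user alone meanwhile. Every patient strategy gives a relaxed one with no smaller reward.

A strategy is *$q$-bounded* if it always issues at most $q$ heavy commands and its light runs have total mass at most $q$. Its reward is then at most $q(1+D)$.

Our instance defines a population $\mathcal P$. A user that has not yet been heavy is light if $0<m\le\beta$, heavy if $m>\alpha$, and dead otherwise. Its level is its number of unrun models. Model $x$ is allowed if $\bar c(x)\le Hm$, and durations are the staged ones.

A real scheduler can carry out any patient strategy for $\mathcal P$ with no smaller reward. It lets runs continue uninterrupted and ignores outcomes until they are collected.

For $S\subseteq\mathcal L_i$, let $m_{i,S}$ be user $i$'s mass after the runs in $S$ are revealed. Put
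$$\mu(\alpha,\beta)=\sum_i\sum_{S\subseteq\mathcal L_i}\mathbb E\big[m_{i,S}\mathbf 1(\beta<m_{i,S}\le\alpha)\big],\qquad Q=\frac{(1+D)K(R+2)}{\alpha\gamma^2}.$$

**Lemma 6.** *If $\mu(\alpha,\beta)\le\gamma$, then for every staged scheduler there is a $Q$-bounded relaxed strategy for $\mathcal P$ whose expected reward is smaller by at most $3\gamma$.*

*Proof.* Follow the scheduler, but reveal light runs at their start and pass their outcomes to the scheduler at the proper times. Earlier revelation can only increase the reward.

Abandon a user when it becomes dead, or when it is light and the scheduler orders a model that is not allowed. Supply its later outcomes by sampling from its posterior. This loses at most its mass at that moment.

Dead users cost at most $\mu(\alpha,\beta)\le\gamma$. A forbidden model $x$ costs less than $\bar c(x)/H$. The sum of $\bar c(x)$ over the scheduler's runs is at most $\kappa M(1+\kappa)\le\gamma H$, so forbidden models cost at most $\gamma$.

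Finally, stop just before $Q$-boundedness would fail. The light runs have expected total mass at most $K$. By the maximal inequality for supermartingales, the expected number of users that ever become heavy is at most $1/\alpha$. Each receives at most $K(R+1)$ commands. By Markov's inequality, we stop with probability at most $\gamma^2/(1+D)$. By (2) and Cauchy–Schwarz, the mass lost by stopping has expectation at most $\gamma$. ∎

### C.3 Types and the small population

Let $1/\theta$ be an integer. To *round* a nonnegative vector with $d$ entries, round each entry down to a multiple of $\theta/(2d)$. For a probability distribution, return the lost probability to an entry that was positive. The $\ell_1$ error is at most $\theta$. Number each user's models within $\{1,\dots,K\}$.

Define the *type* of a heavy state of $\mathcal P$ by induction on the number of stages that its unfinished models have left, out of $R$ each. The type records this number and the unfinished models. For each such model it also records the rounded stage length, the rounded gain, and the rounded distribution of the next type.

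Define light types by induction on the level. The *output* $Y$ of a light run has a coordinate $Y_0$, its duration. It also has a coordinate $Y_\tau$ for each light type $\tau$ one level lower, equal to the new mass if the new type is $\tau$, and to $0$ otherwise. The type of a light state of mass $m$ records its level, its allowed models, and for each allowed model the roundings of
$$\frac{\text{gain}}m,\qquad\frac{\mathbb EY}m,\qquad\Big(\frac{\Pr(\text{promotion to type }h)}m\Big)_h .$$

A *channel* $e=(\tau,x)$ is a light type with an allowed model. Write $\hat g_e$, $\hat y_e$, $\hat\lambda_e$ for its three rounded vectors, with $\hat y_{e\tau'}=0$ unless $\tau'$ is one level below $\tau$. Then
$$\hat g_e\le1,\qquad\hat y_{e0}\le H,\qquad\sum_{\tau'}\hat y_{e\tau'}\le1,\qquad\sum_h\hat\lambda_{eh}\le1/\alpha .$$
By induction, the number of possible types and channels is at most some $V=V(K,\kappa,\gamma,\alpha,\theta)$. **This bound does not depend on $\beta$.**

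Two populations *match* if:

- their live states are labelled by types, with exact discrete data and with every numerical vector within $\theta$ in $\ell_1$ of the recorded one;
- they have the same initial heavy types, with multiplicity;
- their initial total masses of each light type differ by at most $\beta$.

Suppose $\beta\le\alpha\theta$. Define a population $\mathcal S$ whose live states are the types themselves. Its heavy states follow the recorded data exactly, and its light states all have mass $\beta$.

A run in channel $e$ has gain $\beta\hat g_e$ and duration $\beta\hat y_{e0}$. It leads to heavy type $h$ with probability $\beta\hat\lambda_{eh}$, to light type $\tau$ with probability $(1-\beta/\alpha)\hat y_{e\tau}$, and otherwise to a dead state.

Give $\mathcal S$ the initial heavy types of $\mathcal P$. If $\mathcal P$ has initial mass $W_\tau$ of light type $\tau$, give $\mathcal S$ exactly $\lfloor W_\tau/\beta\rfloor$ users of that type. Then $\mathcal S$ matches $\mathcal P$ and has at most $1/\alpha+1/\beta$ users.

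Executing a sequence of commands in the same order, each as early as possible, preserves the available information and cannot lower the reward. So an optimal $q$-bounded relaxed strategy for $\mathcal S$ is found by backward induction on a tree of bounded size.

### C.4 The simulation lemma

Put $\nu=\beta^{1/3}$ and assume $2V\nu\le1$. Call a quantity *negligible* if it is at most $C\theta+C'\nu$. Here $C$ is a computable function of $K,\kappa,\gamma,\alpha$, and $C'$ may also depend on $\theta$. Thus $V\nu$ is negligible, but $V\theta$ need not be.

**Lemma 7.** *Let $\mathcal A$ and $\mathcal B$ match, and let $q\le Q+1$. For every $q$-bounded relaxed strategy $\sigma$ for $\mathcal A$, there is a $(q+1)$-bounded patient strategy for $\mathcal B$ whose expected reward is smaller by at most a negligible amount.*

The coupling below adapts the representation of jump processes by time-changed Poisson processes (Ethier and Kurtz, 1986).

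*Proof.* We run an *imaginary* play of $\sigma$ on $\mathcal A$, with its own clock, beside the *real* play on $\mathcal B$. Pair the initial heavy users by type.

**Construction.** Each channel $e$ has a tape, an initial segment of $[0,\infty)$ carrying marked points. Let $a_e$ be the length read, $b_e$ the length written by real runs, and $p_e$ the length of blank padding.

When $\sigma$ orders a light run of mass $m$ in channel $e=(\tau,x)$, increase $a_e$ by $m$. If now $a_e>b_e+p_e$, perform a *batch*:

1. Select real users of type $\tau$ until their total mass reaches $\nu$ or none remains.
2. Run $x$ for all of them, by list scheduling on the devices not held by heavy runs. Wait until all have ended.
3. For each, append an interval whose length is its mass before the run. If it was promoted, place one point uniformly in that interval, marked with its new type.
4. If less than $\nu$ was appended, add blank padding to reach $\nu$.

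The imaginary run then reads the interval of length $m$ ending at $a_e$. If there is no point, draw its outcome conditional on no promotion. Otherwise draw it conditional on promotion to the type of the first point, and pair this user with the real user that produced the point.

A heavy command is applied to the real partner as soon as possible. After a collection, draw the imaginary user's next state conditional on having the partner's new type. Partners therefore always have the same type, and heavy runs hold equally many devices in both plays.

A batch appends a length between $\nu$ and $2\nu$. Hence, after every command,
$$a_e\le b_e+p_e\le a_e+2\nu. \tag{3}$$
The total tape length is at most $q+2V\nu\le q+1$. So the real strategy is $(q+1)$-bounded, and there are at most $(q+1)/\nu$ batches.

Call a play *regular* while all partial sums of $Y-\mathbb EY$ over its light runs have every coordinate at most $\nu$ in absolute value. Here $\mathbb EY$ is computed from that population's own law at the state in question. Halt if either play becomes irregular, or if a requested conditioning event has probability zero.

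**Step 1: the padding is always negligible.** Let $d_\tau$ be the sum of $|\mathbb EY_\tau-m\hat y_{e\tau}|$ over the light runs of both plays. Then $\sum_\tau d_\tau\le(2q+1)\theta$.

Consider the last batch that pads a channel of type $\tau$. Both plays are regular when it begins. Let $I^{\mathcal A}_\tau$ and $I^{\mathcal B}_\tau$ be the sums of $Y_\tau$ up to then. This batch exhausts the real users of type $\tau$. So, counting the batch,
$$\sum_xb_{(\tau,x)}=W^{\mathcal B}_\tau+I^{\mathcal B}_\tau,\qquad\sum_xa_{(\tau,x)}\le W^{\mathcal A}_\tau+I^{\mathcal A}_\tau .$$
Regularity and (3) give
$$I^{\mathcal A}_\tau-I^{\mathcal B}_\tau\le\sum_e(a_e-b_e)\hat y_{e\tau}+d_\tau+2\nu\le\sum_ep_e\hat y_{e\tau}+d_\tau+2\nu .$$
Use (3) again, and note that padding only grows. The final values satisfy
$$\sum_xp_{(\tau,x)}\le\sum_ep_e\hat y_{e\tau}+d_\tau+(2K+3)\nu .$$
When we sum over the types of one level, the first term on the right is at most the padding one level higher. Induction over levels yields
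$$\sum_ep_e\le K\big[(2q+1)\theta+(2K+3)V\nu\big]. \tag{4}$$

**Step 2: the imaginary play has nearly the correct law.** Sample an *ideal source* with independent parts. For each channel it contains a Poisson process with points of mark $h$ at rate $\hat\lambda_{eh}$. For each heavy type and model it contains an i.i.d. sequence from the recorded distribution of the next type.

The total variation distance between Bernoulli and Poisson variables of mean $p$ is at most $p^2$. So the interval written by a real run of mass $m$ is within $\theta m+(m/\alpha)^2$ of a fresh Poisson interval. A blank interval of length $u$ is within $u/\alpha$. A real heavy transition is within $\theta$ of its recorded distribution.

Couple each of these, in turn, maximally with the next unused piece of the source. The probability of any disagreement is at most
$$(q+1)(\theta+\beta/\alpha^2)+q\theta$$
plus $1/\alpha$ times the bound in (4). This is negligible.

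Until a disagreement or a halt, the imaginary play equals the *ideal play*, which reads the source directly and uses the same private randomness. The ideal play reads a fresh piece at each move. The promotion type it reads, or its absence, is within $\theta m+(m/\alpha)^2$ of the true law in $\mathcal A$. A heavy transition is within $\theta$. The rest of each outcome is drawn from the correct conditional law. Hence the ideal play can be coupled with a genuine play of $\sigma$, with negligible failure probability.

Under a population's own law, $\mathbb E\|Y\|_2^2\le(H^2+1)\beta m$. By Doob's inequality, the genuine play and the real play each become irregular with probability at most
$$(H^2+1)\beta(q+1)/\nu^2=(H^2+1)(q+1)\nu .$$
So, outside an event of negligible probability, the simulation never halts and the imaginary play is a complete genuine play of $\sigma$. Rewards lie in $[0,(q+1)(1+D)]$, so that event costs a negligible amount. From now on we work outside it.

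**Step 3: the real play lags negligibly.** The heavy commands divide the play into at most $q+1$ stretches. Consider one that begins at imaginary time $t'$, with $F$ devices not held by heavy runs.

If $\sigma$ orders a light run at time $t$ in this stretch, then $F\ge1$. The imaginary light runs ordered so far in the stretch, including this one, have total duration at most $F(t-t'+H\beta)$.

By (3), the real mass run in each channel during the stretch exceeds the imaginary mass by at most $2\nu$. By matching and regularity, the real total duration exceeds the imaginary one by at most
$$2VH\nu+(2q+1)\theta+4\nu .$$
List scheduling finishes a batch within its total duration divided by $F$, plus $H\beta$. These last terms add up to at most $H\beta(q+1)/\nu$. Thus the real time spent in the stretch is at most $t-t'$ plus a negligible amount.

A start command needs no further wait, since no batch is in progress. For a collect command, the real stage began with the lag accumulated earlier, and it is at most $2\theta$ longer than the imaginary stage.

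The lag bound therefore grows negligibly in each stretch. Every command issued at imaginary time $t$, including any batch it triggers, is executed by real time $t+\Delta$, with $\Delta$ negligible.

**Step 4: rewards.** Each collection loses at most $2\theta+D\Delta$.

Spread the gain of each light run uniformly over the interval that it reads or writes. Where an imaginary run reads non-blank tape, the two densities differ by at most $2\theta$, and the real gain was earned at most $\Delta$ later. All densities are at most $1$. The light runs therefore lose at most $q(2\theta+\Delta)+\sum_ep_e$. The total loss is negligible. ∎

### C.5 Completing the proof

Given $\alpha$, choose $\theta\le1/2$ so that the term $C\theta$ in Lemma 7 is at most $\gamma/2$. Then choose $\beta=\beta(\alpha)$, the cube of the reciprocal of an integer, such that
$$C'\nu\le\gamma/2,\qquad 2V\nu\le1,\qquad \beta\le\alpha\theta .$$

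Let $\alpha_0=1$ and $\alpha_{j+1}=\beta(\alpha_j)$. The intervals $(\alpha_{j+1},\alpha_j]$ are disjoint, so $\sum_j\mu(\alpha_j,\alpha_{j+1})\le2^K$. Some $j<2^K/\gamma$ therefore has $\mu(\alpha_j,\alpha_{j+1})\le\gamma$. Compute such a $j$ and use these two thresholds.

The scheduler Window builds $\mathcal S$ and finds an optimal $(Q+1)$-bounded relaxed strategy for it. It executes that strategy on $\mathcal P$ by Lemma 7.

To compare it with any $\pi$, apply Section C.1, then Lemma 6, then Lemma 7 from $\mathcal P$ to $\mathcal S$. This gives a $(Q+1)$-bounded relaxed strategy for $\mathcal S$, which is no better than the optimal one. The losses are $2\gamma$ for reweighting, $\gamma$ for stages, $3\gamma$ in Lemma 6, and $\gamma$ for each use of Lemma 7. They total $8\gamma=\delta$.

Each user has at most $(R+1)^K$ records per row of its table. So masses, types and $\mu$ are computable within the stated time, as is the simulation. The size of $\mathcal S$ is bounded in terms of $K,\kappa,\delta$ alone. ∎

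## D Proof of Corollary 3

If $T\le c_{\min}$, all schedulers have equal regret. Otherwise $\mathbf{OPT}_T\ge c_{\min}\sqrt{\lambda/2\pi}$.

Let $c_\Sigma=\sum_xc(x)$. Skipping periods in which all devices idle, and finally running any leftover models, cannot increase regret. So we may restrict to schedulers that finish by time $c_\Sigma$. Their regret is at most $c_\Sigma\sum_x|z(x)|$.

Fix $\zeta>0$. Restrict each user's Gaussian to a box and divide the box into cubes of equal side. Replace the density by one that is constant on each cube, with rational cube probabilities. Gaussian tails decay exponentially, and the density has gradient $O_K(\lambda^{-(K+1)/2})$. Hence a box of logarithmic radius and polynomially many cubes make both the cube side and the joint total variation error smaller than any prescribed inverse polynomial in $N/\zeta$. By Cauchy–Schwarz, we can ensure that every scheduler's expected regret changes by at most $\zeta c_\Sigma$.

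Under the new law, positions within cubes are independent of the cubes, so a scheduler can sample them itself. Replacing performances by cube corners changes the regret by at most another $\zeta c_\Sigma$.

Apply Theorem 2 with accuracy $\varepsilon/2$ to this finite prior, and feed the scheduler rounded observations. If an observation falls outside the box, finish in any order. The expected regret is at most $(1+\varepsilon/2)\mathbf{OPT}_T+5\zeta c_\Sigma$. Take $\zeta=\varepsilon c_{\min}\sqrt\lambda/(30c_\Sigma)$. ∎

## E Proofs of the Lower Bounds

**Proof of Proposition 4.** Let $\xi_i$ be independent standard normals, and choose $a>0$ with $\Pr(\xi_i>a)=1/N$. Put $m=\mathbb E(\xi_i-a)^+$.

User $i$ has a slow model with performance $\xi_i-a$ and running time $1$. It also has a fast model with performance $\xi_i-a'$ and running time $1/N$. Choose $a'>a$ so large that $N\,\mathbb E(\xi_i-a')^+<m$. The default model has the largest prior mean, so it is also the warm start of Yu et al.

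EIrate runs all the slow models first, for expected regret $mN(N+1)/2$. Another scheduler runs all the fast models, and then the slow models of the users with $\xi_i>a$. Given $\xi_i>a$, user $i$ finishes by expected time $2+(N-1)/N<3$. Thus $\mathbf{OPT}_\infty\le3mN$. ∎

**Proof of Proposition 5.** In *min-sum set cover*, one orders given sets to minimize the average position at which an element is first covered. Feige et al. (2004) proved that approximating it within any constant below $4$ is NP-hard. They also proved that its vertex cover case is NP-hard to approximate within some constant above $1$. A guarantee in expectation yields a bounded-error algorithm by repetition.

1. With one deterministic model per user, the regret is the total weighted completion time on identical machines. Minimizing it is strongly NP-hard (Garey and Johnson, 1979), which excludes a fully polynomial scheme.

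In the remaining parts, $M=1$ and all running times are $1$.

2. Let the vertices of a graph be models of performance $1$. Let each edge be a user whose candidates are its endpoints. Minimizing regret is min-sum vertex cover.

3. Draw a hidden element uniformly. The single user has one model per set, with performance $1$ if the set contains that element and $0$ otherwise. A scheduler sees only zeros until its regret vanishes. It therefore defines an order of the sets, and its expected regret is the average cover time.

4. Draw a hidden element $j\in\{1,2,\dots\}$ uniformly from the ground set. Each set has a user whose model has performance $-j$ if the set contains $j$, and $0$ otherwise. Each element has a user whose model has performance $1$ if that element is $j$, and $0$ otherwise.

   Let $a\ge1$ be the optimal average cover time. Following an optimal order until $j$ is revealed shows that $\mathbf{OPT}_\infty\le a+1\le2a$. Conversely, run any scheduler on all-zero observations, and replace each element's model by a set containing that element. The resulting order has expected average cover time at most the scheduler's expected regret. A ratio below $2$ would therefore give a ratio below $4$ for min-sum set cover. ∎
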